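# The Exact Optimal Rate of Laplacian-Based Linear-Span Methods for Smooth Strongly Convex Consensus Optimization, With Application to Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the best worst-case rate per communication round for the consensus problem that arises in dual-based distributed model predictive control (DMPC). The local objectives are smooth and strongly convex with condition number $\kappa$, and the graph is fixed and undirected with Laplacian condition number at most $\chi$. Among linear-span methods that communicate through the Laplacian, the optimal rate for the unconstrained problem is exactly
$$\tau=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}.$$
A constant-coefficient primal-dual iteration with an implicit local step attains it. The iteration keeps this rate under a common convex constraint, and it contracts in a constant metric when the spectral bounds are strict. For unconstrained problems with one gradient evaluation per round and $\kappa\ge4$, the optimal rate is exactly $\max\{\tau,1-1/\sqrt\kappa\}$. For $\chi\ge2$, linear-span methods that exploit the whole graph gain at most the replacement of $\chi$ by $\chi-1$ in the worst case. Given bounds on the multipliers and residuals, an a priori stopping rule for DMPC follows.

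## I. Introduction

In DMPC with globally coupled constraints, the subsystems must agree on a vector of multipliers at every sampling instant. Constraint tightening allows them to stop early [1], [2], and the convergence rate of the solver then sets the communication budget. Su, Shi and Sun [1] proposed to obtain this rate from a contraction analysis of discrete-time primal-dual dynamics with Laplacian consensus and a nonquadratic objective. Their estimate retains only the diagonal of the Laplacian and is not used here. Their scheme raises the question answered below: what is the best rate that an iteration with one local step and one exchange per round can have?

For a single agent, the answer is known. The triple momentum method has rate $1-1/\sqrt\kappa$ [3], and no deterministic first-order method is faster in high dimension [4].

For networks, optimality has been established up to constant factors in the exponent. Scaman et al. [5] showed that the number of rounds per digit is of order $\sqrt{\kappa\chi}$. This order is attained with primal gradients in [6], [7], and the theory is extended to affine and coupled constraints in [8], [9]. Contraction and exponential stability of primal-dual iterations are studied in [10], [11]. Robust control techniques give designs within particular families of distributed algorithms [12], [13].

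The number $\tau$ is familiar from quadratic problems, where the heavy-ball method achieves it on the dual [14]. On general smooth strongly convex functions, however, that method is not accelerated [15]. Treating the dual as a black box with condition number $\kappa\chi$ gives $1-1/\sqrt{\kappa\chi}$. This needs gradients of conjugate functions, and for large $\kappa\chi$ it needs about twice as many rounds as $\tau$. To our knowledge, neither the exact optimal rate in terms of $(\kappa,\chi)$ nor a method with global rate $\tau$ for general $(\kappa,\chi)$ was known.

For smooth strongly convex objectives on fixed undirected graphs, this paper makes three contributions.

1. A primal-dual iteration with an implicit local step is shown to have rate $\tau$ for all $\kappa>1$ and $\chi\ge1$, also when the multipliers are sign constrained (Theorem 1). The proof rests on an exact energy identity.
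2. For unconstrained problems with $\kappa\ge4$, an explicit version with one gradient per round has rate $\max\{\tau,1-1/\sqrt\kappa\}$ (Theorems 2 and 3). Thus, for $\kappa,\chi\ge4$, one gradient per round on general objectives does as well in the worst case as unlimited local computation on quadratics.
3. Both rates are proved optimal in the corresponding classes of Laplacian-based linear-span methods (Theorem 3). For $\chi\ge2$, the bound $\tau$ extends to arbitrary linear combinations along edges, exactly if $\chi>\kappa$ and with $\chi-1$ in place of $\chi$ otherwise (Theorem 4).

Sections II and III give the background and the problem. Section IV contains the main results. Sections V and VI apply them to DMPC, Section VII gives an example, and Section VIII concludes.

*Notation:* Norms are Euclidean, and $\|y\|_P^2=y^{\mathrm T}Py$ for $P\succeq0$. A local variable written without its agent index denotes the stack over all agents. The pseudoinverse of $L$ is $L^\dagger$.

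## II. Preliminaries

### A. Graph Theory

Consider $l$ agents on a connected, undirected graph with positive edge weights. The Laplacian $L$ acts on stacks as $L\otimes I$. Its nonzero eigenvalues lie in a known interval $[\underline\nu,\overline\nu]$ with $\underline\nu>0$, and $\chi=\overline\nu/\underline\nu$. The range of $L$ consists of the stacks with zero sum, and $\Pi=L^\dagger L$ is the orthogonal projector onto it.

### B. Contraction and Convexity

An iteration is a *contraction with factor $\tau$ in a constant metric* if some positive definite quadratic form of the difference of any two trajectories is multiplied by at most $\tau^2$ in each step [16].

Let $0<m<M$ and $\kappa=M/m$. Denote by $\mathcal F$ the class of $m$-strongly convex functions with $M$-Lipschitz gradient, and put $c=(M+m)/2$. Two standard facts are used [17]. First, $\nabla\Psi-cI$ is $\frac{M-m}2$-Lipschitz for $\Psi\in\mathcal F$. Second, a convex function $\varphi$ with $K$-Lipschitz gradient satisfies
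$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\tfrac1{2K}\|\nabla\varphi(y')-\nabla\varphi(y)\|^2.\tag{1}$$

*Lemma 1 ([4, Corollary 4]):* Let $a_0=0$ and
$$a_{j+1}=\frac{(1+1/\kappa)a_j+2+2\sqrt{(1+a_j)(1+a_j/\kappa)}}{(1-1/\kappa)^2}.$$
Consider a deterministic black-box first-order method with $j$ oracle calls in dimension at least $2j+1$. There are a function in $\mathcal F$ and a nonoptimal starting point for which the final distance to the minimizer is at least $(1+a_j/\kappa)^{-1/2}$ times the initial distance.

Since $a_{j+1}/a_j\to(1-1/\sqrt\kappa)^{-2}$, the $j$th root of this factor tends to $1-1/\sqrt\kappa$.

## III. Problem Formulation

Consider subsystems $x_i^+=A_ix_i+B_iu_i$ subject to
$$\sum_i(\Phi_i^xx_i+\Phi_i^uu_i)\le\mathbf 1.\tag{2}$$
The tightened MPC problem of [1], [2] with horizon $N$ is
$$V(x)=\min_{\mathbf u_i\in\mathcal U_i(x_i)}\sum_iJ_i(x_i,\mathbf u_i)\quad\text{s.t.}\quad\sum_if_i(\mathbf u_i)\le b(\epsilon).\tag{3}$$
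Here $f_i(\mathbf u_i)=F_ix_i+G_i\mathbf u_i$ stacks the predicted contributions to (2). Block $s=0,\dots,N-1$ of $b(\epsilon)$ equals $(1-\epsilon l(s+1))\mathbf 1$. The closed convex set $\mathcal U_i(x_i)$ encodes the local and terminal constraints, and $J_i$ is finite and $m_J$-strongly convex in $\mathbf u_i$.

The dual problem is to minimize $\sum_i\psi_i(\lambda)$ over $\lambda\ge0$, where
$$\psi_i(\lambda)=\max_{\mathbf u_i\in\mathcal U_i(x_i)}\big\{-J_i(x_i,\mathbf u_i)-\lambda^{\mathrm T}(f_i(\mathbf u_i)-b(\epsilon)/l)\big\}.$$
Let $\mathbf u_i(\lambda)$ be the maximizer. The gradient $\nabla\psi_i(\lambda)=b(\epsilon)/l-f_i(\mathbf u_i(\lambda))$ is Lipschitz with constant $M_0=\max_i\|G_i\|^2/m_J$, which we assume positive. This leads to the general problem
$$\min_{\lambda\in\mathcal C}\ \sum_{i=1}^l\Psi_i(\lambda),\tag{4}$$
where $\mathcal C\subset\mathbb R^n$ is nonempty, closed, convex and known to every agent.

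*Assumption 1:* Each $\Psi_i$ belongs to $\mathcal F$.

*Remark 1:* Assumption 1 holds for $\Psi_i=\psi_i$ if there are no local constraints, $J_i$ has a Lipschitz gradient and $G_i$ has full row rank. Section V treats local constraints by regularization.

The set $\mathcal C$ is handled through the normal map [18],
$$g_i(z)=\nabla\Psi_i(P_{\mathcal C}z)+c\,(z-P_{\mathcal C}z),$$
where $P_{\mathcal C}$ is the projection. For $\mathcal C=\mathbb R^n$ this is $\nabla\Psi_i$. Let $\lambda^\circ$ solve (4), and put $z^\circ=\lambda^\circ-\frac1{lc}\sum_i\nabla\Psi_i(\lambda^\circ)$. Optimality gives $P_{\mathcal C}z^\circ=\lambda^\circ$ and $\sum_ig_i(z^\circ)=0$. Let $\lambda^*$, $z^*$ and $g^*$ be the stacks of $\lambda^\circ$, $z^\circ$ and $g_i(z^\circ)$. The size of an instance is measured by
$$\mathcal Q=\|z^*\|+\|g^*\|/m.$$

For the lower bounds, take $\mathcal C=\mathbb R^n$ and write $\Psi(\lambda)=\sum_i\Psi_i(\lambda_i)$. A subspace is *closed for $\Psi$* if it is invariant under $\nabla\Psi$ and under $(\alpha I+\alpha'\nabla\Psi)^{-1}$ for all scalars for which this inverse exists. These operations include proximal steps and gradients of the conjugate.

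*Definition 1:* A *gossip method* returns $\lambda^k\in\mathcal M^k$ after $k$ rounds. Here $\mathcal M^{-1}=\{0\}$, and $\mathcal M^k$ is the smallest subspace that contains $\mathcal M^{k-1}+L\mathcal M^{k-1}$ and is closed for $\Psi$.

A *gradient method* is a gossip method that forms $\lambda^k$ using only linear combinations, $k$ products with $L$, and at most $k+2$ evaluations of $\nabla\Psi$. Its scalar coefficients are deterministic functions of $m,M,\underline\nu,\overline\nu$ and the vectors already computed.

*Definition 2:* The *rate* of a method is $\limsup_ke_k^{1/k}$, where $e_k$ is the supremum of $\|\lambda^k-\lambda^*\|/\mathcal Q$ over all dimensions, graphs and objectives with the given $m,M,\underline\nu,\overline\nu$ and with $\mathcal Q>0$.

Both classes allow unlimited memory and time-varying or adaptive coefficients.

## IV. Main Results

### A. Primal-Dual Dynamics

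Set
$$\omega=\frac1{\sqrt{\kappa\chi}},\quad\tau=\frac{1-\omega}{1+\omega},\quad\mu=\kappa\omega,\quad\rho=\frac{\kappa-1}{\kappa+1},\quad\beta=\frac{(\kappa+1)(1-\tau)^2}{2\underline\nu}.$$
For an iterate $z^k$, define a short and a long gradient step and their extrapolations:
$$\begin{aligned}q^k&=z^k-g(z^k)/M,&\tilde q^k&=q^k+\theta_q(q^k-q^{k-1}),\\p^k&=z^k-g(z^k)/m,&\tilde p^k&=p^k+\theta_p(p^k-p^{k-1}).\end{aligned}$$
Note that
$$z^k=(\kappa q^k-p^k)/(\kappa-1).\tag{5}$$

Start from $v^0=\gamma^0=\gamma^{-1}=z^{-1}=0$. In the *local step*, each agent solves its block of the first equation below for $z^k$ and then evaluates the other two:
$$\tilde q^k-\omega\tilde p^k=v^k,\qquad w^k=\tilde q^k+\omega\tilde p^k,\qquad\lambda_i^k=P_{\mathcal C}z_i^k.\tag{6}$$
The *network step*, in which each agent transmits one vector, is
$$\begin{aligned}r^k&=w^k-\tau\gamma^{k-1},\\\gamma^{k+1}&=\gamma^k+\tau^2(\gamma^k-\gamma^{k-1})-\beta L(\gamma^k+\rho r^k),\\v^{k+1}&=\gamma^{k+1}+\tau r^k.\end{aligned}\tag{7}$$
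The variables $\gamma^k$ stay in $\operatorname{range}L$, and all trajectories below are taken to have this property. Two choices of the extrapolation weights are used.

**Implicit version:** $\theta_q=\theta_p=0$. The equation for $z=z^k$ becomes
$$(1+\mu)\tfrac{M-m}{2}\,z+(\mu-1)\big(g(z)-cz\big)=Mv^k.$$
The map $g_i-cI=(\nabla\Psi_i-cI)\circ P_{\mathcal C}$ is $\frac{M-m}2$-Lipschitz. Since $|\mu-1|<1+\mu$, Banach's theorem gives a unique solution. Finding it requires no communication.

**Explicit version:** $\theta_q=\max\{\mu-1,0\}$ and $\theta_p=\max\{1/\mu-1,0\}$. Now $1+\theta_q=\mu(1+\theta_p)$, so $g(z^k)$ cancels from the equation, and
$$z^k=\frac{v^k+\theta_qq^{k-1}-\omega\theta_pp^{k-1}}{(1+\theta_q)(1-1/\kappa)}.$$

Both versions have the same equilibrium. Let $q^*,p^*$ correspond to $z^*$, and set
$$v^*=q^*-\omega p^*,\quad w^*=q^*+\omega p^*,\quad\gamma^*=\frac{(\kappa-1)g^*}{(1+\tau)M},\quad r^*=w^*-\tau\gamma^*.$$
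Then $\gamma^*\in\operatorname{range}L$. From $\omega(1+\tau)=1-\tau$ we get
$$v^*-\tau w^*=(1-\tau)(q^*-p^*)=(1-\tau^2)\gamma^*,$$
which is the last line of (7). Moreover, $\frac{1-\rho\tau}{1+\tau}=\frac{1+\mu}{\kappa+1}$ and $w^*=(1+\omega)z^*-(1+\mu)g^*/M$. Hence
$$\gamma^*+\rho r^*=\rho(1+\omega)z^*\in\ker L,\tag{8}$$
which gives the middle line.

### B. Contraction of the Implicit Version

The spectral bounds say exactly that the matrices
$$C_+=\frac{\Pi-\underline\nu L^\dagger}{\kappa-1},\qquad C_-=\frac{\kappa(\overline\nu L^\dagger-\Pi)}{\kappa-1}$$
are positive semidefinite. Let hats denote differences between two trajectories, and define
$$E_k=\|\hat v^k\|^2+\|\hat\gamma^k+\tau\hat\gamma^{k-1}\|_{C_+}^2+\|\hat\gamma^k-\tau\hat\gamma^{k-1}\|_{C_-}^2.$$

*Lemma 2:* For arbitrary inputs $w^k$, the network step (7) satisfies
$$E_{k+1}=\tau^2\big(E_k+\|\hat w^k\|^2-\|\hat v^k\|^2\big).\tag{9}$$

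*Proof.* Let $V_k,W_k,R_k,\Gamma_k$ be $\hat v^k,\hat w^k,\hat r^k,\hat\gamma^k$ multiplied by $\tau^{-k}$. Put
$$X=\Gamma_{k+1}+2\Gamma_k+\Gamma_{k-1},\qquad Y=\Gamma_{k+1}-2\Gamma_k+\Gamma_{k-1}.$$
Then (7) reads $W_k=R_k+\Gamma_{k-1}$, $V_{k+1}=R_k+\Gamma_{k+1}$ and
$$(1+\tau)^2Y-(1-\tau)^2X=-4\beta L(\Gamma_k+\rho R_k).$$
Apply $\underline\nu L^\dagger/(1-\tau)^2$. Since $(1+\tau)^2/(1-\tau)^2=\kappa\chi$, this gives
$$\kappa\overline\nu L^\dagger Y-\underline\nu L^\dagger X=-2(\kappa+1)\Gamma_k-2(\kappa-1)\Pi R_k.$$
Substitute $\Gamma_k=(X-Y)/4$ and $2R_k=V_{k+1}+W_k-(X+Y)/2$ to obtain
$$\Pi(V_{k+1}+W_k)=-C_+X-C_-Y.$$
Take the inner product with $V_{k+1}-W_k=\Gamma_{k+1}-\Gamma_{k-1}\in\operatorname{range}L$. The result is
$$\begin{aligned}\|V_{k+1}\|^2-\|W_k\|^2={}&\|\Gamma_k+\Gamma_{k-1}\|^2_{C_+}-\|\Gamma_{k+1}+\Gamma_k\|^2_{C_+}\\&+\|\Gamma_k-\Gamma_{k-1}\|^2_{C_-}-\|\Gamma_{k+1}-\Gamma_k\|^2_{C_-}.\end{aligned}$$
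Multiplication by $\tau^{2k+2}$ yields (9). ∎

*Remark 2:* After scaling by $\tau^{-k}$, the network step is a lossless filter for every admissible eigenvalue of $L$ simultaneously. The variables $v,w$ play the role of the waves in wave digital filters [19]. Designing distributed algorithms by interpolation of bounded transfer functions is the approach of [13].

*Theorem 1:* Under Assumption 1, any two trajectories of the implicit version satisfy $E_{k+1}\le\tau^2E_k$. If the nonzero eigenvalues of $L$ lie in the open interval $(\underline\nu,\overline\nu)$, the iteration is a contraction with factor $\tau$ in a constant metric. With or without this strictness, the trajectory started at zero satisfies
$$\|\lambda^k-\lambda^*\|\le C_0\mathcal Q\,\tau^k,\qquad C_0=\frac{3\kappa(\sqrt\kappa+\sqrt\chi)}{\kappa-1}.\tag{10}$$

*Proof.* The Lipschitz bound on $g-cI$ gives
$$mM\langle\hat p^k,\hat q^k\rangle=\|\hat g^k-c\hat z^k\|^2-\big(\tfrac{M-m}2\big)^2\|\hat z^k\|^2\le0.$$
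Therefore $\|\hat w^k\|^2-\|\hat v^k\|^2=4\omega\langle\hat p^k,\hat q^k\rangle\le0$, and Lemma 2 gives the first claim. Strict spectral bounds make $C_\pm$ positive definite on $\operatorname{range}L$. Then $E_k$ is positive definite in $(\hat v^k,\hat\gamma^k,\hat\gamma^{k-1})$, which gives the second claim.

For (10), compare with the equilibrium. Since $v^*=(1-\omega)z^*+(\omega-1/\kappa)g^*/m$, we have $\|v^*\|\le\mathcal Q$. Also $\|C_+\|\le1/(\kappa-1)$ and $\omega^2\|C_-\|\le1/(\kappa-1)$. Each of the last two terms of $E_0$ is thus at most $(\kappa-1)\|g^*\|^2/M^2\le\mathcal Q^2/4$, and
$$E_0\le\tfrac32\mathcal Q^2.\tag{11}$$
Both $\|\hat v^k\|$ and $\|\hat w^k\|$ are at most $\sqrt{E_0}\,\tau^k$. Hence so are $\|\hat q^k\|$ and $\omega\|\hat p^k\|$. Equation (5) and nonexpansiveness of $P_{\mathcal C}$ give (10). ∎

### C. Convergence of the Explicit Version

The explicit local step need not satisfy $\|\hat w^k\|\le\|\hat v^k\|$. The excess is absorbed by a storage function, using the weighted off-by-one inequality of Lessard, Recht and Packard [20] or its conjugate form. Both forms are derived in the proof.

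*Theorem 2:* Let Assumption 1 hold with $\mathcal C=\mathbb R^n$, and suppose that
$$\tau\ge\max\{1-1/\sqrt\kappa,\ 1-1/\sqrt\chi\}.\tag{12}$$
Then the explicit version satisfies (10). Condition (12) holds whenever $\kappa,\chi\ge4$.

*Proof.* Since $1-\tau=2\omega/(1+\omega)$, condition (12) is equivalent to $\min\{\kappa,\chi\}(1+\omega)^2\ge4$. This proves the last statement. Put $\theta=\max\{\theta_q,\theta_p\}$. We have $1/(1+\theta)=\omega\min\{\kappa,\chi\}$ and $1-\tau^2=4\omega/(1+\omega)^2$, so (12) is also equivalent to
$$\theta\le\tau^2(1+\theta).\tag{13}$$

In the rest of this proof, all variables denote deviations from the equilibrium. Accordingly, replace $\Psi$ by $\Psi(z^*+\cdot)-\Psi(z^*)-\langle g^*,\cdot\rangle$.

*Step 1: Storage functions.* The function $\varphi=\Psi/m-\|\cdot\|^2/2$ is convex, and its gradient $-p$ is $(\kappa-1)$-Lipschitz. Define
$$S_q(z)=\frac{(\kappa-1)\varphi(z)-\|p\|^2/2}{\kappa},\qquad S_p(z)=-\langle p,q\rangle-S_q(z).$$
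Substituting (5) into (1) gives the first inequality below. Exchanging $z$ and $z'$ in it gives the second:
$$S_q(z')-S_q(z)\ge\langle p,q-q'\rangle,\qquad S_p(z')-S_p(z)\ge\langle q,p-p'\rangle.\tag{14}$$
Both functions vanish at zero. Taking $z=0$ shows that they are nonnegative, so each is at most $-\langle p,q\rangle$.

*Step 2: Decrease.* At least one of $\theta_p,\theta_q$ is zero. Let $S=S_q$ if $\theta_p=0$ and $S=S_p$ otherwise, and write $S_k=S(z^k)$. In either case, (14) with $z=z^k$ and $z'=z^{k-1}$ gives
$$\langle\tilde p^k,\tilde q^k\rangle\le\langle p^k,q^k\rangle+\theta(S_{k-1}-S_k)\le\theta S_{k-1}-(1+\theta)S_k.\tag{15}$$
Let $\mathcal E_k=E_k+4\omega\theta S_{k-1}$. Since $\|w^k\|^2-\|v^k\|^2=4\omega\langle\tilde p^k,\tilde q^k\rangle$, relations (9), (15) and (13) yield
$$\mathcal E_{k+1}\le\tau^2\mathcal E_k+4\omega\big(\theta-\tau^2(1+\theta)\big)S_k\le\tau^2\mathcal E_k.$$

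*Step 3: The constant.* At the initial point,
$$4S_{-1}\le-4\langle p^{-1},q^{-1}\rangle\le\|\kappa q^{-1}-p^{-1}\|^2/\kappa\le(\kappa-1)\mathcal Q^2.$$
With $\omega\theta\le1$ and (11), this gives $\mathcal E_0\le D^2$ for $D=\frac32\sqrt\kappa\,\mathcal Q$. By (15), $\|w^k\|^2\le\mathcal E_k$, and clearly $\|v^k\|^2\le\mathcal E_k$. Thus $\|\tilde q^k\|$ and $\omega\|\tilde p^k\|$ are at most $D\tau^k$.

Write $q^k=(1-h)\tilde q^k+hq^{k-1}$, where $h=\theta_q/(1+\theta_q)\le\tau^2$. We have $\|q^{-1}\|\le\mathcal Q$ and
$$1-h+2h/\tau\le1+2\tau-\tau^2\le2.$$
Induction gives $\|q^k\|\le2D\tau^k$. The same argument, starting from $\omega\|p^{-1}\|\le\sqrt\kappa\,\mathcal Q$, gives $\omega\|p^k\|\le2D\tau^k$. Now (5) yields (10). ∎

### D. The Optimal Rate

As in [5], [17], [21], the lower bounds use quadratics whose coordinates become available only gradually. The instances below are chosen so that no constant is lost in the exponent. Put $\eta=\ln(1/\tau)$, so that $\tanh(\eta/2)=\omega$.

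*Theorem 3:* Let $\kappa>1$, $\chi\ge1$ and $\mathcal C=\mathbb R^n$.

i) The smallest rate of a gossip method is $\tau$. The lower bound holds already on quadratics.

ii) Every gradient method has rate at least $\max\{\tau,1-1/\sqrt\kappa\}$. This rate is attained if $\sqrt\kappa+1/\sqrt\chi\ge2$, and in particular if $\kappa\ge4$.

*Proof.* Scale $L$ so that $\underline\nu=1$.

*Step 1: A constrained quadratic.* Let $\xi$ consist of blocks $(\xi_j',\xi_j'')\in\mathbb R^2$, $j=0,\dots,R-1$. Let $H$ act on each block as $\operatorname{diag}(m,M)$, and set
$$(B\xi)_j=\tfrac{\sqrt\chi}2(\xi_j'-\xi_{j+1}')-\tfrac12(\xi_j''+\xi_{j+1}''),\qquad j=0,\dots,R-2.$$
The matrix $BB^{\mathrm T}$ is tridiagonal, with diagonal entries $(\chi+1)/2$ and adjacent entries $(1-\chi)/4$. Hence the nonzero eigenvalues of $W=B^{\mathrm T}B$ lie in $[1,\chi]$.

With $\phi_j=\eta(R-\frac12-j)$, define
$$\xi^*_j=(\cosh\phi_j,\ \kappa^{-1/2}\sinh\phi_j),\qquad y_j=\frac{m\sqrt\kappa\,\sinh(\eta(R-1-j))}{\cosh(\eta/2)}.$$
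Note that $y_{R-1}=0$. The addition formulas and $\sqrt\chi\tanh(\eta/2)=\kappa^{-1/2}$ show that $B\xi^*=0$ and that $d=H\xi^*+B^{\mathrm T}y$ is supported on block $0$. Thus $\xi^*$ minimizes
$$F(\xi)=\tfrac12\xi^{\mathrm T}H\xi-d^{\mathrm T}\xi$$
over $\ker W$.

Let $\mathcal S_k$ be the span of blocks $0,\dots,k$. It is $H$-invariant, it contains $d$, and $W\mathcal S_k\subset\mathcal S_{k+1}$.

*Step 2: Realization on a graph.* Let $0=\nu_0<\nu_1<\dots<\nu_s$ be the distinct eigenvalues of $W$, with spectral projectors $P_0,\dots,P_s$. Index the agents by $i\in\{\pm1\}^s$. Let $\mathcal A_a$ average over the coordinates $i_a,\dots,i_s$, and put
$$L=\sum_{a=1}^s(\nu_a-\nu_{a-1})(I-\mathcal A_a).$$
This is the Laplacian of a connected weighted graph. A product of distinct coordinates whose largest index is $a$ is an eigenvector with eigenvalue $\nu_a$. So the nonzero spectrum of $L$ lies in $[1,\chi]$.

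The matrices $U_i=P_0+\sum_{a\ge1}i_aP_a$ are symmetric and orthogonal. Set $\Psi_i(\lambda)=F(U_i\lambda)$, which belongs to $\mathcal F$, and let $U\xi=(U_i\xi)_i$. Then
$$\nabla\Psi(U\xi)=U\nabla F(\xi),\qquad LU=UW,\qquad\|U\xi\|=\sqrt l\,\|\xi\|.$$
We have $U_i\xi^*=\xi^*$ and $\sum_i\nabla\Psi_i(\xi^*)=lP_0\nabla F(\xi^*)=0$. Hence $\lambda^*=U\xi^*$ and $g^*=-UB^{\mathrm T}y$.

Each subspace $U\mathcal S_k$ is closed for $\Psi$, because an injective affine map of a finite-dimensional space into itself is onto. Induction gives $\mathcal M^k\subset U\mathcal S_k$, and therefore
$$\frac{\|\lambda^k-\lambda^*\|}{\mathcal Q}\ge\frac{\big(\sum_{j>k}\|\xi_j^*\|^2\big)^{1/2}}{\|\xi^*\|+\|B^{\mathrm T}y\|/m}.$$
After division by $\cosh\phi_0$, both $\xi^*$ and $y$ converge in $\ell^2$, as $R\to\infty$, to geometric sequences with ratio $\tau$. Thus $e_k\ge c_1\tau^k$ with $c_1>0$ independent of $k$. Theorem 1 supplies the matching method, which proves i).

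*Step 3: Gradient methods.* Give all agents the same objective. Then $g^*=0$, and every vector formed by a gradient method has identical blocks. The method reduces to a black-box first-order method with at most $k+2$ calls. After translating the starting point to zero, Lemma 1 bounds its rate below by $1-1/\sqrt\kappa$. Together with i), this proves the lower bound in ii).

The hypothesis $\sqrt\kappa+1/\sqrt\chi\ge2$ is equivalent to $\tau\ge1-1/\sqrt\chi$. If also $\tau\ge1-1/\sqrt\kappa$, Theorem 2 applies. Otherwise $\chi<\chi_0:=(2-1/\sqrt\kappa)^2$, and we raise $\overline\nu$ to $\chi_0\underline\nu$. The new value of $\tau$ is $1-1/\sqrt\kappa$, and (12) holds because $\chi_0\le\kappa$. ∎

*Remark 3:* The proof of Theorem 2 uses neither separability of $\Psi$ nor the signs of the entries of $L$. It therefore covers the minimization of any $\Psi\in\mathcal F$ subject to a consistent system $A\lambda=b$, with $L=A^{\mathrm T}A$. By (8), it suffices to replace $L(\gamma^k+\rho r^k)$ in (7) with
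$$A^{\mathrm T}\big(A(\gamma^k+\rho r^k)-\rho(1+\omega)b\big).$$
Step 1 above is a hard instance for this problem.

*Remark 4:* Gradient evaluations can be saved by Chebyshev preconditioning, as in [5], [6]. A polynomial in $L$ of degree $j=\lceil\sqrt\chi\rceil$ has the same kernel as $L$ and condition number at most
$$\coth^2\big(j\operatorname{artanh}\chi^{-1/2}\big)\le\coth^2(1)<9/4.$$
For $\kappa\ge4$ this is below $\chi_0$. Hence, on unconstrained problems, $\lceil\sqrt\chi\rceil$ rounds per gradient give exactly the optimal centralized rate $1-1/\sqrt\kappa$ per gradient.

### E. Methods That Exploit the Graph

Definition 1 makes all agents use the same coefficients and the given edge weights. The following model, which is of the type used in [5], removes both restrictions.

*Definition 3:* A *graph-aware method* returns $\lambda_i^k\in\mathcal M_i^k$ at agent $i$. Here $\mathcal M_i^{-1}=\{0\}$, and $\mathcal M_i^k$ is the smallest subspace of $\mathbb R^n$ that is closed for $\Psi_i$ and contains $\mathcal M_j^{k-1}$ for $j=i$ and for every neighbor $j$.

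*Theorem 4:* Let $\kappa>1$, $\chi\ge2$ and $\mathcal C=\mathbb R^n$. Put $\underline\chi=\chi$ if $\chi>\kappa$, and $\underline\chi=\chi-1$ otherwise. For every
$$\tau'<\frac{\sqrt{\kappa\underline\chi}-1}{\sqrt{\kappa\underline\chi}+1},$$
there is a single finite weighted graph, with Laplacian condition number at most $\chi$, on which every graph-aware method has rate at least $\tau'$ over quadratic objectives in $\mathcal F$.

*Proof.* *Step 1: Parameters.* We work with some $\chi'<\chi$. In this proof, $\omega,\tau,\eta$ refer to $(\kappa,\chi')$.

If $\chi>\kappa$, take $\chi'\in(\kappa,\chi)$ close to $\chi$, and let $J$ be a large integer. Then $\chi'\omega>1$.

If $\chi\le\kappa$, consider
$$n(x)=\frac{\operatorname{artanh}\sqrt{x/\kappa}}{\operatorname{artanh}(1/\sqrt{\kappa x})},\qquad1\le x<\kappa,\qquad n(\kappa)=\infty.$$
Since $\operatorname{artanh}(y)/y$ is increasing, $n(x)/x$ is increasing and at least one. Thus $n(\chi)-n(\chi-1)\ge1$, and some $\chi'\in[\chi-1,\chi)$ makes $n(\chi')$ an integer. Put $J=n(\chi')/2$, so that $\tanh(\eta J)=\chi'\omega$.

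*Step 2: A birth-death operator.* The levels are $j=-J,-J+1,\dots,J$. The sequences $s_j=\sinh(\eta j)$ and $h_j=\cosh(\eta j)$ satisfy
$$s_{j+1}-s_j=\omega(h_{j+1}+h_j).\tag{16}$$
Define
$$\alpha_j^+=\frac{\chi'\omega h_j-s_j}{2(s_{j+1}-s_j)},\qquad\alpha_j^-=\frac{\chi'\omega h_j+s_j}{2(s_j-s_{j-1})}.$$
These numbers are positive, except that $\alpha_J^+=\alpha_{-J}^-=0$ in the second case of Step 1. By (16),
$$\begin{aligned}\alpha_j^+(s_j-s_{j+1})+\alpha_j^-(s_j-s_{j-1})&=s_j,\\\alpha_j^+(h_j+h_{j+1})+\alpha_j^-(h_j+h_{j-1})&=\chi'h_j.\end{aligned}\tag{17}$$
Let $(Ty)_j=\alpha_j^+(y_j-y_{j+1})+\alpha_j^-(y_j-y_{j-1})$, omitting the two terms that leave the set of levels.

The nonzero eigenvalues of $T$ are real and lie in $[1,\chi']$, for the following reasons.

- Conjugation by alternating signs turns $T$ into a nonnegative matrix $T_+$. By (17), $T_+h\le\chi'h$ with $h>0$. So the spectral radius is at most $\chi'$.
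- Let $(\partial y)_j=y_{j+1}-y_j$. Then $\partial T=\hat T\partial$, where $\hat T$ has nonpositive off-diagonal entries and its spectrum is the nonzero spectrum of $T$. The omitted terms can only raise $(Ts)_J$ and lower $(Ts)_{-J}$, so $\hat T\partial s\ge\partial s>0$. The same spectral radius bound, applied to $KI-\hat T$ for large $K$, shows that the eigenvalues of $\hat T$ are at least one.

*Step 3: An exponential moment.* Let $\pi$ be the reversible probability vector of $T$. It is symmetric in $j$ and satisfies
$$\pi_j(\chi'\omega h_j-s_j)=\pi_{j+1}(\chi'\omega h_{j+1}+s_{j+1}).\tag{18}$$
Since $\chi'\omega^2=1/\kappa$,
$$2(h_j^2/\kappa-s_j^2)=(\chi'\omega h_j-s_j)(\omega h_j+s_j)+(\chi'\omega h_j+s_j)(\omega h_j-s_j).$$
Multiply by $\pi_j$ and sum. By (16) and (18), the sum telescopes:
$$\sum_j\pi_j(h_j^2/\kappa-s_j^2)=\pi_J(\chi'\omega h_J-s_J)(\omega h_J+s_J).$$
In the second case of Step 1, the right side is zero. In the first case it tends to zero as $J\to\infty$, because
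$$\lim_{j\to\infty}\frac{\pi_{j+1}}{\pi_j}=\tau\,\frac{\chi'\omega-1}{\chi'\omega+1}<\tau^2.$$
Using $2h_j^2=\cosh(2\eta j)+1$ and $2s_j^2=\cosh(2\eta j)-1$, we find that $\sum_j\pi_j\cosh(2\eta j)$ equals, or is arbitrarily close to, $1/\rho$.

Keep the conductances $c_j=\pi_j\alpha_j^+$ fixed. Replace $\pi$ by a nearby positive, symmetric, rational probability vector, and redefine the rates of $T$ as $c_j/\pi_j$ and $c_{j-1}/\pi_j$. Since $\chi'<\chi$, the ratio of the extreme nonzero eigenvalues of $T$ stays below $\chi$. Define $\eta'>0$ by
$$\rho\sum_j\pi_j\cosh(2\eta'j)=1.\tag{19}$$
The function $a(x)=\sum_j\pi_j(\cosh(2xj)-1)$ is convex and vanishes at zero. Hence $\eta'/\eta$ lies between $1$ and $(1/\rho-1)/a(\eta)$, and can be made arbitrarily close to one. We may therefore arrange that $e^{-\eta'}\ge\tau'$.

*Step 4: The graph.* Choose $l$ so that all $l_j=l\pi_j$ are integers, and place $l_j$ agents on level $j$. Join each agent on level $j$ to each agent on level $j+1$ with weight $lc_j/(l_jl_{j+1})$.

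On vectors that are constant on levels, the Laplacian acts as $T$. On zero-sum vectors supported on level $j$, it acts as the scalar $T_{jj}\le\lambda_{\max}(T)$. Adding a clique of suitable nonnegative weight within each level raises this scalar to $\lambda_{\max}(T)$ and changes nothing else. The condition number is then at most $\chi$.

*Step 5: The objectives.* First work in $\ell^2$, with basis $e_{r,\sigma}$ indexed by integers $r\ge0$ and signs $\sigma=\pm1$. Set
$$\Delta_je_{r,\sigma}=e_{r+2\sigma j,\,-\sigma},$$
where a basis vector with an index out of range is zero. This operator is symmetric with norm at most one. Thus $H_j=c(I-\rho\Delta_j)$ has spectrum in $[m,M]$.

Let $\lambda^\infty_{r,\sigma}=e^{-\eta'r}$. By (19) and the symmetry of $\pi$, the vector $d=\sum_j\pi_jH_j\lambda^\infty$ is supported on $r<2J$. Give every agent on level $j$ the objective $\frac12\lambda^{\mathrm T}H_j\lambda-d^{\mathrm T}\lambda$. The sum of the objectives is minimized at $\lambda^\infty$.

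The operator $\Delta_j$ preserves the label $r+\sigma j$, and crossing an edge changes this label by at most one. By induction, an agent $i$ on level $j$ has
$$\mathcal M_i^k\subset\operatorname{span}\{e_{r,\sigma}:\ r+\sigma j<3J+k\}.$$
Its output vanishes for $r\ge4J+k$, so its error is at least $e^{-\eta'(4J+k)}\|\lambda^\infty\|$.

Finally, restrict the objectives to the coordinates $r<R$. The support argument is unchanged. By strong convexity, the restricted minimizers converge to $\lambda^\infty$ as $R\to\infty$, and $\mathcal Q$ stays bounded. Hence $e_k\ge c_2e^{-\eta'k}$ on this graph, with $c_2>0$ independent of $k$. ∎

## V. Algorithm Description

We return to (3), now with local constraints.

*Assumption 2:* Constants $R_\lambda,R_f>0$ are known with the following property. At every visited state where (3) is feasible, the dual problem has a solution of norm at most $R_\lambda$, and $\|\nabla\psi_i(0)\|\le R_f$ for all $i$.

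Take $m=\epsilon/(2R_\lambda)$, $M=M_0+m$ and $\Psi_i=\psi_i+\frac m2\|\cdot\|^2$. Let $\mathcal C$ be the nonnegative orthant.

**Algorithm 1** (one sampling instant, with tolerance $0<\delta\le\epsilon/(2M_0)$)

1. Measure $x_i$ and choose an integer $\bar k\ge0$ with
$$\bar k\ge\frac{\sqrt{\kappa\chi}}2\,\ln\frac{3C_0(R_f+MR_\lambda)}{m\delta}.$$
2. Run the implicit version of (6), (7) for $\bar k$ rounds.
3. Compute $\mathbf u_i=\mathbf u_i(\lambda_i^{\bar k})$ and apply its first element.

*Theorem 5:* If (3) is feasible and Assumption 2 holds, Algorithm 1 returns $\mathbf u_i\in\mathcal U_i(x_i)$ with
$$\sum_if_i(\mathbf u_i)\le b(\epsilon)+\epsilon l\mathbf 1,\qquad\sum_iJ_i(x_i,\mathbf u_i)\le V(x)+lM_0\delta(R_\lambda+\delta).$$

*Proof.* Regularization does not increase the norm of the minimizer, so $\|\lambda^\circ\|\le R_\lambda$ and $\|\nabla\Psi_i(\lambda^\circ)\|\le R_f+MR_\lambda$. The stack $g^*$ consists of these gradients minus their mean. It follows that $\mathcal Q\le3\sqrt l\,(R_f+MR_\lambda)/m$. Since $\ln(1/\tau)\ge2\omega$, Theorem 1 gives $\|\lambda^{\bar k}-\lambda^*\|\le\sqrt l\,\delta$.

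Let $\mathbf u_i^\circ=\mathbf u_i(\lambda^\circ)$ and $y=\sum_if_i(\mathbf u_i^\circ)-b(\epsilon)$. Optimality on the orthant gives
$$y\le lm\lambda^\circ\le\tfrac{\epsilon l}2\mathbf 1,\qquad\langle\lambda^\circ,y\rangle=lm\|\lambda^\circ\|^2\ge0.$$
Also $\sum_i\|f_i(\mathbf u_i)-f_i(\mathbf u_i^\circ)\|\le lM_0\delta\le\epsilon l/2$. This proves the first bound.

Weak duality and $\langle\lambda^\circ,y\rangle\ge0$ give $\sum_iJ_i(x_i,\mathbf u_i^\circ)\le V(x)$. By the definition of $\mathbf u_i$,
$$J_i(x_i,\mathbf u_i)\le J_i(x_i,\mathbf u_i^\circ)+M_0\|\lambda_i^{\bar k}\|\,\|\lambda_i^{\bar k}-\lambda^\circ\|.$$
Summing and applying the Cauchy–Schwarz inequality proves the second bound. ∎

## VI. Recursive Feasibility and Convergence

The closed-loop properties follow from the shift argument of [1], [2].

*Assumption 3:* Each $J_i$ is a sum of stage costs $\ell_i(x_i,u_i)\ge\alpha\|x_i\|^2$, with $\alpha>0$, and a nonnegative terminal cost. On each terminal set, a feedback $K_i$ satisfies the local constraints, keeps the set invariant, and decreases the terminal cost by at least the stage cost. On the product of the terminal sets,
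$$\sum_i(\Phi_i^x+\Phi_i^uK_i)x_i\le(1-\epsilon lN)\mathbf 1.$$

*Theorem 6:* Let Assumptions 2 and 3 hold, and let (3) be feasible at $t=0$. Under Algorithm 1 with tolerances $\delta_t$, problem (3) remains feasible, and the local constraints and (2) hold at all times. If $\sum_t\delta_t<\infty$, then $x(t)\to0$.

*Proof.* **Feasibility:** By Theorem 5, the predicted left side of (2) at stage $s$ is at most $(1-\epsilon ls)\mathbf 1$. The case $s=0$ is (2). Drop the first input and append the terminal feedback. Stage $s\le N-2$ of the new sequence obeys the required bound $(1-\epsilon l(s+1))\mathbf 1$. Assumption 3 covers the last stage and the terminal constraint.

**Convergence:** Evaluating the cost of this sequence gives
$$V(x(t+1))\le V(x(t))-\alpha\|x(t)\|^2+lM_0\delta_t(R_\lambda+\delta_t).$$
Since $V\ge0$, summation shows that $\sum_t\|x(t)\|^2<\infty$. ∎

## VII. Example

The following figures are computed from the rate formulas and are not simulation results. For $\kappa=\chi=100$, the table gives the number of rounds in which each geometric factor falls below $10^{-6}$. Prefactors are ignored.

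| Method | Local oracle | Rate in distance | Rounds |
|---|---|---|---|
| Nesterov's method on the dual [5], standard bound | conjugate gradient map | $\sqrt{0.99}$ | 2750 |
| Triple momentum [3] on the dual | conjugate gradient map | $0.99$ | 1375 |
| Explicit version of (6), (7) | one gradient | $99/101$ | 691 |
| Lower bound of Theorem 3 | all of Definition 1 | $99/101$ | 691 |

The four-agent ring used in [1] has $\chi=2$, which is below $\chi_0$ whenever $\kappa\ge4$. For such unconstrained problems on this ring, one exchange per gradient already gives the optimal centralized rate $1-1/\sqrt\kappa$.

## VIII. Conclusion

For smooth strongly convex consensus problems on fixed undirected graphs, the optimal worst-case rate of Laplacian-based linear-span methods is $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$. A constant-coefficient iteration attains it, and for unconstrained problems with $\kappa,\chi\ge4$ one gradient per round suffices.

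Three cases are not settled here. They are the exact rate of gradient methods when $\sqrt\kappa+1/\sqrt\chi<2$, explicit steps under sign constraints, and the gap between $\chi-1$ and $\chi$ for graph-aware methods when $\chi\le\kappa$. The optimality claims concern problem (4) and do not extend to the choice of regularization in Section V.
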